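\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fire}{S_{\mathrm{fire}}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Bypass the Full Scan: Communication-Avoiding Complete Pivoting via Implicit Correlation Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination is the standard method for dense linear systems. On large inputs, much of its cost is traffic between a fast memory of $M$ words and a slow memory. With partial pivoting, an $n\times n$ matrix can be factored while moving about $n^3/\sqrt M$ words. Complete pivoting has far better stability guarantees, but it searches the whole active matrix after every step. It therefore moves $\Theta(n^3)$ words, even when a quarter of the matrix fits in fast memory. Existing communication-avoiding variants escape this cost by choosing different pivots.

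We show that the pivots need not change. For $w$-bit floating-point or fixed-point numbers, we give a deterministic polynomial-time algorithm that reproduces complete pivoting bit for bit on every input and moves $O(\min\{w^{4/5}n^3/M^{1/5},\,w^2n^6/M^2\})$ words. If a constant fraction of the matrix fits in fast memory, this is within a factor $O(w^2)$ of the cost of reading the input. The algorithm rests on a data structure that finds the largest of many changing numbers while reading few of them. We also prove, unconditionally, that this data structure is optimal up to a factor polynomial in $w$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Moving a number between levels of memory costs much more than adding or multiplying it. For this reason, most of dense linear algebra has been reorganized to minimize the number of words moved between a fast memory of size $M$ and a large slow memory. Matrix multiplication, Cholesky factorization and Gaussian elimination with partial pivoting all need only about $n^3/\sqrt M$ words \cite{hk81,tol97,bdhs11}.

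Gaussian elimination with complete pivoting (GECP) is a conspicuous exception. Each step of GECP selects the entry of largest magnitude and then applies a rank-one update. In exact arithmetic, this rule limits the growth of the entries to a quasi-polynomial factor \cite{wil61,su26}, whereas partial pivoting allows exponential growth. However, each update may change every entry, and the next update is unknown until the new maximum has been found. The search after step $t$ examines $(n-t)^2$ entries, of which at most $M$ are in fast memory. The total traffic is $\Theta(n^3)$ for every $M\le n^2/4$.

Previous work avoids this cost by replacing the pivot rule with a tournament or a random sketch \cite{bha10,dggx15,mg15}. These methods compute a different factorization, which needs its own stability analysis. They leave the following question open.

\begin{center}
\emph{Can the factorization produced by complete pivoting be computed, on every input,\\ while moving polynomially fewer than $n^3$ words?}
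\end{center}

The answer determines whether poor locality belongs to the pivot rule itself or only to its usual implementation. It also matters beyond linear systems, since other greedy matrix algorithms alternate in the same way between a dense update and a global search.

\subsection{Our Result: An Upper Bound}

We show that the answer is yes. Throughout, $w\ge\log_2(n+1)$ is the number of bits in a word, and a matrix entry occupies one word.

\begin{theorem}[Main result]\label{thm:main}
There is a constant $C$ such that the following holds whenever $C\le M\le n^2$. Given any $n\times n$ matrix of $w$-bit numbers, a deterministic algorithm with $M$ words of fast memory outputs exactly the pivots and the rounded factors computed by GECP (Definition~\ref{def:gecp}), and moves
\[
O\Big(\min\Big\{\frac{w^{4/5}\,n^3}{M^{1/5}},\ \frac{w^2\,n^6}{M^2}\Big\}\Big)
\]
words. It uses $O(n^2)$ words of slow memory and $O(wn^4)$ operations.
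\end{theorem}

\begin{remark}
To our knowledge, no bound better than $O(n^3)$ was known for any $M\le n^2/4$. For $w=O(\log n)$, Theorem~\ref{thm:main} saves a polynomial factor as soon as $M=n^{\Omega(1)}$. It gives $\widetilde O(n^{8/3})$ words for $M=n^{5/3}$, and the nearly optimal $\widetilde O(n^2)$ for $M=\Omega(n^2)$. It does not reach $n^3/\sqrt M$ in general, and it pays for the saving with extra arithmetic. We make no claim of a practical speedup.
\end{remark}

Pivot search resembles the detection problem solved by the correlation tree of Alman, Liang, Song, Zhang and Zhuo \cite{alszz22}. They speed up neural network training by placing weight--data inner products at the leaves of a max-tree and working only on the few neurons that fire. Elimination has a similar form. After several steps, and ignoring rounding, entry $(i,j)$ equals $a_{ij}-\langle \ell_i,u_j\rangle$, where the short vectors $\ell_i$ and $u_j$ record the updates. The inner products can be regenerated in fast memory with little traffic. The expensive part is reading the $n^2$ ``biases'' $a_{ij}$.

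Our main observation is that each completed search gives an upper bound on every bias, including the biases that were never read. We extrapolate these bounds, and say that an entry \emph{fires} if its bias exceeds the extrapolated bound. Whenever an entry fires, the gap between its bias and its known upper bound has lost a binary digit. Firing is therefore rare on every input. The argument uses only monotonicity, so it survives rounding and applies to the following abstract problem.

\begin{definition}[Dynamic Detection of the Largest Key (DDLK)]\label{def:ddlk}
There are $N$ items, called neurons. Neuron $e$ has a hidden value $x_e\in\{0,\dots,W-1\}$ in slow memory, where $W\le 2^w$. Each step $t=1,\dots,b$ has two parts.
\begin{itemize}
\item \textsc{Update}: nondecreasing functions $\kappa_{1,t},\dots,\kappa_{N,t}$ are revealed. They map $\{0,\dots,W-1\}$ into a totally ordered set of keys and have pairwise disjoint ranges.
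\item \textsc{Query}: output $\theta_t:=\max_{e}\kappa_{e,t}(x_e)$.
\end{itemize}
The \emph{history}, meaning all functions revealed and all outputs produced so far, may be consulted for free. The cost is the number of accesses to slow memory.
\end{definition}

Direct search costs $Nb$. For $b\le N$, we solve DDLK at cost $O(wN\sqrt b)$ while carrying only $O(1)$ words of fast memory between steps. Applied to a matrix, the method has three parts.

\paragraph{Preprocessing.} Every $b$ steps, we bring the stored matrix up to date and cut each row into segments. Each segment starts a new instance of DDLK.

\paragraph{Update.} We append the two update vectors to a log and leave the stored matrix untouched.

\paragraph{Query.} For each segment, we build a max-tree in fast memory. Firing neurons are kept on a short list and get exact leaves. All other leaves get upper bounds computed from the log. We fetch a stored entry only when its bound reaches the root. Finally, we update the list and discard the tree.

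\subsection{Our Result: A Lower Bound}

The factor $\sqrt b$ determines the exponent $1/5$ in Theorem~\ref{thm:main}. We show that it cannot be improved for DDLK.

\begin{theorem}[Lower bound for DDLK, informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
Every zero-error algorithm for DDLK that carries $m$ words of fast memory between steps has cost $\Omega\big(\frac Nw\min\{\sqrt b,\frac{N}{wm}\}\big)$.
\end{theorem}

This bound needs no complexity assumption, and our data structure matches it within a factor $O(w^4)$ (Corollary~\ref{cor:ddlk}). It is not a lower bound for GECP. It shows that a better exponent in Theorem~\ref{thm:main} cannot come from merely substituting a better solution to DDLK.

\subsection{Related Work}

\paragraph{Communication-avoiding elimination.}
The two-level model goes back to Hong and Kung \cite{hk81}. Ballard, Demmel, Holtz and Schwartz \cite{bdhs11} proved an $\Omega(n^3/\sqrt M)$ bound for LU algorithms that perform the classical arithmetic. For partial pivoting, Toledo \cite{tol97} achieved $O(n^3/\sqrt M+n^2\log n)$ words, and \cite{bdlst13} also reduced the number of messages without changing the pivots. Tournament rules appear in \cite{gdx11}, and analogues of complete pivoting based on them appear in \cite{bha10,dggx15}. Melgaard and Gu \cite{mg15} name the lack of memory reuse as a reason that GECP is too slow, and select pivots from a sketch instead.

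\paragraph{Search via max-trees.}
The trees of \cite{alszz22}, like Eppstein's earlier quadtree for closest pairs \cite{epp00}, store all pairwise values. They are efficient when an update affects few rows or columns. An elimination step affects all of them, so our trees are implicit: they exist only during a query. Refining the largest upper bound until it is exact is the lazy evaluation rule of Minoux \cite{min78}.

\paragraph{Certificates from earlier queries.}
The closest technical precedent is the work of Larsen and Williams \cite{lw17} on online Boolean matrix--vector multiplication, sharpened in the cell-probe model by \cite{ckl18}. There, earlier queries and a sparse list of exceptions certify most entries of a fixed Boolean matrix. We need such certificates for $w$-bit entries that all keep changing. We obtain them by combining doubling search \cite{by76} with a slack-halving argument of the kind used in distributed threshold monitoring \cite{cmy08}. Our lower bound uses the standard simulation of memory accesses by communication \cite{mnsw98} and the structure of rectangles for set disjointness \cite{kn97}.

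\paragraph{Roadmap.}
Section~\ref{sec:preli} fixes the model and states the sparsity lemma. Section~\ref{sec:tree} presents the data structure. Section~\ref{sec:cost} bounds its traffic and derives Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists open questions. The appendix contains the remaining proofs.

\section{Preliminaries}\label{sec:preli}

\paragraph{Basic Notation.}
We write $[n]=\{1,\dots,n\}$, and $\widetilde O$ hides powers of $\log n$. For an integer $z\ge0$, let $\len(z)$ be its number of binary digits. Thus $\len(0)=0$, and $\len(z)=\lambda\ge1$ means $2^{\lambda-1}\le z<2^\lambda$. Tuples are compared lexicographically. A max-tree is a balanced binary tree in which each internal node holds the maximum of its children.

\paragraph{Problem Formulation.}
The input and output reside in slow memory, and all computation takes place in fast memory. Loading or storing one word costs one unit. An index, address or key occupies $O(1)$ words.

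The machine numbers form a set $\F=\{\phi(0)<\dots<\phi(W-1)\}\subset\R$ with $0\in\F$ and $W\le2^w$. We assume that $\phi$ and $\phi^{-1}$ take $O(1)$ operations. Rounding is a nondecreasing map $\fl:\R\to\F$ that fixes $\F$, and a rounded arithmetic operation takes unit time. Fixed-point and IEEE floating-point formats satisfy these assumptions if we identify $\pm0$ and let overflow saturate. Saturation does not affect a run of GECP in which no overflow occurs.

\begin{definition}[GECP]\label{def:gecp}
Given $A=(a_{ij})\in\F^{n\times n}$, repeat the following at most $n$ times.
\begin{itemize}
\item \textbf{Search:} find the lexicographically first $(p,q)$ that maximizes $|a_{pq}|$. Stop if $a_{pq}=0$.
\item \textbf{Output:} report $(p,q)$ and the vectors given by $\ell_i=\fl(a_{iq}/a_{pq})$ and $u_j=a_{pj}$.
\item \textbf{Update:} set row $p$ and column $q$ to zero. For all other positions, set $a_{ij}\gets\fl(a_{ij}-\fl(\ell_iu_j))$.
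\end{itemize}
\end{definition}

Eliminated rows and columns stay zero. After permuting by the pivot order, the reported vectors are the columns of $L$ and the rows of $U$.

\paragraph{Sparsity of firing neurons.}
Consider an instance of DDLK. We first record what the history reveals about a hidden value.

\begin{definition}[Ceiling]
For $0\le t\le b$, let
\[
H_e(t):=\max\big\{x\in\{0,\dots,W-1\}:\ \kappa_{e,t'}(x)\le\theta_{t'}\text{ for all }1\le t'\le t\big\}.
\]
\end{definition}

The set in this definition contains $x_e$. By monotonicity, it equals $\{0,\dots,H_e(t)\}$. Hence
\[
W-1=H_e(0)\ge H_e(1)\ge\dots\ge H_e(b)\ge x_e,
\]
and binary search finds $H_e(t)$ from the history alone.

Next we extrapolate. We take the amount by which the ceiling has dropped since a reference time $\tau$, and round it up to one less than a power of two.

\begin{definition}[Level, guess and fire set]\label{def:fire}
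For $0\le\tau\le t\le b$, let
\begin{align*}
\lambda_e(\tau,t)&:=\len\big(H_e(\tau)-H_e(t)\big),\\
G_e(\tau,t)&:=\max\big\{0,\ H_e(\tau)-2^{\lambda_e(\tau,t)}+1\big\},\\
\fire(\tau,t)&:=\{e:\ x_e>G_e(\tau,t)\}.
\end{align*}
\end{definition}

The level $\lambda_e(\tau,t)$ lies in $\{0,\dots,w\}$ and is nondecreasing in $t$. Since $z\le 2^{\len(z)}-1$, we have
\begin{equation}\label{eq:basic}
G_e(\tau,t)\le H_e(t),\qquad G_e(\tau,\tau)=H_e(\tau),\qquad \fire(\tau,\tau)=\emptyset .
\end{equation}

In \cite{alszz22}, fire sets are small because the weights are random. Here they are small on average over time, for every input.

\begin{lemma}[Sparsity]\label{lem:sparsity}
For any $0\le\tau_0<\tau_1<\dots<\tau_k\le b$, we have $\sum_{j=1}^k|\fire(\tau_{j-1},\tau_j)|\le wN$.
\end{lemma}

The proof is in Appendix~\ref{app:sparsity}.

\section{Implicit Correlation Tree Data Structure}\label{sec:tree}

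We first solve one instance of DDLK, and then combine many instances to maintain a matrix.

\subsection{A single tree}

Between steps, the structure keeps a reference time $\tau$ and a list $\Phi$ of firing neurons with their hidden values. When the list outgrows a capacity $c$, it moves the reference time to the present. By \eqref{eq:basic}, this empties the list at no cost.

To count arithmetic, we call the evaluation of $\kappa_{e,1}(x),\dots,\kappa_{e,t}(x)$, for a single $e$ and $x$, a \emph{replay}.

\begin{theorem}[Implicit correlation tree]\label{thm:tree}
For every integer $c\ge1$, Algorithm~\ref{alg:tree} solves DDLK with the following guarantees.
\begin{itemize}
\item Its state between steps occupies $O(c)$ words.
\item A step uses $O(N)$ words of working space, $O(wN)$ replays and $O(wbN)$ other operations.
\item Over all $b$ steps, it fetches at most $b+wN+w^2N^2/c$ hidden values.
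\end{itemize}
\end{theorem}

\begin{algorithm}[ht]
\caption{Implicit correlation tree with capacity $c$}\label{alg:tree}
\begin{algorithmic}[1]
\Procedure{Init}{}
\State $\tau\gets0$, $\Phi\gets\emptyset$
\EndProcedure
\Procedure{Step}{$t$}
\For{each neuron $e$}
\If{$e$ is listed in $\Phi$}
\State set leaf $e$ to $\kappa_{e,t}(x_e)$ and mark it exact
\Else
\State set leaf $e$ to $\kappa_{e,t}(G_e(\tau,t-1))$ \Comment{uses only the history}
\EndIf
\EndFor
\State build a max-tree on the leaves
\While{the leaf $e$ that attains the root value is not marked exact}
\State fetch $x_e$ from slow memory \label{ln:fetch}
\State set leaf $e$ to $\kappa_{e,t}(x_e)$, mark it exact, and recompute its ancestors
\EndWhile
\State output the root value $\theta_t$
\State $\Phi\gets\{(e,x_e):\ e\text{ is marked exact and }x_e>G_e(\tau,t)\}$ \label{ln:list}
\If{$|\Phi|>c$}
\State $\tau\gets t$, $\Phi\gets\emptyset$ \label{ln:reset}
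\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:tree}. The list may be kept in either memory, which gives the following tradeoff.

\begin{corollary}\label{cor:ddlk}
Let $1\le b,m\le N$. DDLK can be solved at cost $O(wN\min\{\sqrt b,\,wN/m\})$ while carrying $O(m)$ words of fast memory between steps.
\end{corollary}

\begin{proof}
Taking $c=m$ and keeping the state in fast memory costs $O(w^2N^2/m)$. Taking $c=\lceil wN/\sqrt b\rceil$ and reloading the state from slow memory at each step costs $O(bc+wN+w^2N^2/c)=O(wN\sqrt b)$.
\end{proof}

\subsection{A forest for a matrix}\label{sec:forest}

Fix a function $f(a,\alpha,\beta)\in\F$, where $a\in\F$ and the \emph{labels} $\alpha,\beta$ have $O(1)$ words each. We require that $f$ take $O(1)$ operations and be nondecreasing in $a$. We maintain $A\in\F^{n\times n}$ through a sequence of \emph{rounds}. A round consists of the following operations, in order.
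\begin{itemize}
\item One \textsc{Query}, which returns the lexicographically first position of largest magnitude.
\item $O(1)$ calls to \textsc{Read}, each of which returns a requested row or column.
\item One \textsc{Update}$(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)$, which sets $a_{ij}\gets f(a_{ij},\alpha_i,\beta_j)$ for all $i,j$.
\end{itemize}

The structure has integer parameters $1\le b\le s\le n$. We group the rounds into \emph{phases} of length $b$, and the columns into $\lceil n/s\rceil$ \emph{panels} of width at most $s$. A \emph{segment} is a pair $(i,J)$ consisting of a row and a panel.

Throughout a phase, slow memory holds the matrix $A^0$ from the start of that phase. Each row and column has a \emph{log} of the labels it has received during the phase. Let $g_{ij}^t:\F\to\F$ be the composition of the first $t$ updates of the phase at position $(i,j)$, with $g_{ij}^0$ the identity. This map is nondecreasing and is determined by the logs of row $i$ and column $j$. The query in round $t$ concerns the entries $g_{ij}^{t-1}(a^0_{ij})$.

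Segment $(i,J)$ runs Algorithm~\ref{alg:tree} with $c=b$. It has two neurons for each $j\in J$:
\begin{align*}
x_{(j,+)}&=\phi^{-1}(a^0_{ij}), &\kappa_{(j,+),t}(x)&=\big(g_{ij}^{t-1}(\phi(x)),\,-j,\,+1\big),\\
x_{(j,-)}&=W-1-\phi^{-1}(a^0_{ij}), &\kappa_{(j,-),t}(x)&=\big(-g_{ij}^{t-1}(\phi(W-1-x)),\,-j,\,-1\big).
\end{align*}
These functions are nondecreasing in $x$, and their last two coordinates make their ranges disjoint. The output $\theta_t$ gives the largest magnitude in the segment and the first column that attains it. A fetch reads one entry of $A^0$, and a replay takes $O(b)$ operations.

The \emph{record} of a segment consists of $\tau$, $\Phi$ and its earlier outputs in the phase. It occupies $O(b)$ words. The record and the logs together supply the whole history that Algorithm~\ref{alg:tree} needs. Algorithm~\ref{alg:forest} therefore answers every operation correctly, by Theorem~\ref{thm:tree}.

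\begin{algorithm}[ht]
\caption{Implicit correlation forest}\label{alg:forest}
\begin{algorithmic}[1]
\Procedure{Query}{} \Comment{round $t$ of the phase}
\For{each panel $J$}
\State load the logs of all columns in $J$
\For{$i=1\to n$}
\State load the log of row $i$ and the record of $(i,J)$
\State run \textsc{Step}$(t)$ for $(i,J)$ and store its record
\State compare its output with the best position found so far
\EndFor
\EndFor
\State \Return the best position
\EndProcedure
\Procedure{Read}{a row or column}
\State for each requested $(i,j)$, load $a^0_{ij}$ and the two logs, and report $g^{t-1}_{ij}(a^0_{ij})$
\EndProcedure
\Procedure{Update}{$\alpha,\beta$}
\State append the labels to the logs
\If{$t=b$}
\State sweep the segments as in \textsc{Query}, replacing each $a^0_{ij}$ by $g^b_{ij}(a^0_{ij})$
\State clear all logs and reinitialize all records
\EndIf
\EndProcedure
\end{algorithmic}
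\end{algorithm}

\section{Communication Cost of Our Algorithm}\label{sec:cost}

In DDLK the history is free. For a matrix we must pay to load it, and the next two theorems include that cost. Their proofs are in Appendix~\ref{app:cost}.

\subsection{Small Fast Memory}

When memory is small, we hold the column logs of one panel at a time and reuse them for all $n$ rows.

\begin{theorem}[Small fast memory]\label{thm:small}
For $1\le b\le s\le n$, Algorithm~\ref{alg:forest} uses $O(sb)$ words of fast memory, $O(n^2)$ words of slow memory and $O(wbn^2)$ operations per round. A phase moves
\[
O\Big(\frac{n^2b^2}{s}+\frac{w^2n^2s}{b}\Big)
\]
words.
\end{theorem}

\subsection{Large Fast Memory}

When memory is large, we use a single panel and keep all logs and records resident.

\begin{theorem}[Large fast memory]\label{thm:large}
For $1\le b\le s=n$, Algorithm~\ref{alg:forest} can be run with $O(nb)$ words of fast memory so that a phase moves $O(w^2n^3/b)$ words. The bounds on slow memory and operations are as in Theorem~\ref{thm:small}.
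\end{theorem}

\subsection{Application to Complete Pivoting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A step of GECP is one round. We call \textsc{Query} to obtain $(p,q)$, and \textsc{Read} row $p$ and column $q$. We then compute and output $\ell$ and $u$, moving $O(n)$ words. Label $\alpha_i$ holds $\ell_i$ and a flag for $i=p$. Label $\beta_j$ holds $u_j$ and a flag for $j=q$. Let
\[
f(a,\alpha_i,\beta_j)=\begin{cases}0&\text{if either flag is set,}\\ \fl(a-\fl(\ell_iu_j))&\text{otherwise.}\end{cases}
\]
This function is nondecreasing in $a$. Every entry undergoes the same rounded operations, in the same order, as in Definition~\ref{def:gecp}. The outputs are therefore identical.

There are at most $2n/b$ phases and $O(wbn^3)=O(wn^4)$ operations. It remains to choose the parameters. Let $M'=M/C$, where $C$ is large enough that both theorems fit in fast memory whenever $sb\le M'$. With $M'$ in place of $M$, the two terms of the claimed bound coincide at $M'=w^{2/3}n^{5/3}$. The first is smaller below this value, and the second is smaller above it.

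If $M'\ge w^{2/3}n^{5/3}$, take $b=\lfloor M'/n\rfloor\in[n]$. Theorem~\ref{thm:large} gives a total of
\[
O(w^2n^4/b^2)=O(w^2n^6/M^2).
\]

Now suppose $M'<w^{2/3}n^{5/3}$. If $M'<w^4$, the claimed bound is $\Omega(n^3)$, and the usual implementation meets it. Otherwise take
\[
b=\lfloor (wM')^{2/5}\rfloor,\qquad s=\lfloor M'^{3/5}w^{-2/5}\rfloor .
\]
Then $1\le b\le\lfloor\sqrt{M'}\rfloor\le s\le n$ and $sb\le M'$. Theorem~\ref{thm:small} gives a total of
\[
O\Big(n^3\Big(\frac bs+\frac{w^2s}{b^2}\Big)\Big)=O\Big(\frac{w^{4/5}n^3}{M^{1/5}}\Big).\qedhere
\]
\end{proof}

Stopping GECP after $k$ steps yields the rank-$k$ cross approximation with full pivoting. The usual implementation reads the matrix $k$ times.

\begin{corollary}[Cross approximation]
For $k\le n^{2/3}$, the first $k$ steps of GECP can be reproduced exactly with $O(k^{5/2})$ words of fast memory while moving $O(wn^2\sqrt k)$ words.
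\end{corollary}

\begin{proof}
If $k<w^2$, the usual implementation suffices. Otherwise apply Theorem~\ref{thm:small} to one phase with $b=k$ and $s=\lfloor k^{3/2}/w\rfloor$, noting that $k\le s\le n$.
\end{proof}

\begin{remark}
The bound of Theorem~\ref{thm:main} also holds for the Bunch--Parlett factorization of a symmetric matrix \cite{bp71}. Keep the diagonal explicitly, at a cost of $O(n)$ words per round, and keep the strict lower triangle in the forest. Labels include their indices, so $f$ can return zero outside that triangle. The update for a $2\times2$ pivot needs two numbers per label and is still nondecreasing in the entry.
\end{remark}

\section{Lower Bound for Dynamic Detection of the Largest Key}\label{sec:lower}

In this section, the algorithm may encode the hidden values in slow memory in any way, at no cost. It may read and write slow memory, whose addresses have $O(w)$ bits. Within a step it has unlimited time and working space. Apart from the history and the step number, it carries only $m\ge1$ words, including its control state, into each step.

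\begin{theorem}[Lower bound for DDLK, formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Let $W=2^w\ge N$, and suppose that $R:=\min\{\sqrt b,\,N/(wm)\}$ exceeds a sufficiently large constant. Every deterministic or zero-error randomized algorithm for DDLK makes $\Omega(NR/w)$ accesses in expectation on some input.
\end{theorem}

\begin{proof}
We give a hard distribution. By fixing the random bits, we may assume that the algorithm is deterministic and correct on all inputs. Let $r$ be an integer with $8\le r\le R$, to be chosen later. We count accesses in the first $r^2$ steps only.

\paragraph{The distribution.}
Neuron $N$ is a dummy with the constant key $(0,N)$. Every other neuron $e$ independently receives a uniform limit $y_e\in\{0,\dots,r-1\}$, and its hidden value is $x_e=r-1-y_e$. It also has a counter with $z_e(0)=0$. Call $e$ \emph{full} at step $t$ if $z_e(t-1)=y_e$. At step $t$, each neuron that is not full increments its counter independently with probability $1/r$. Let $I_t$ be the set of neurons that do so. The revealed functions are
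\[
\kappa_{e,t}(x)=\big(x+z_e(t)-(r-1),\ e\big).
\]
The true key of $e$ is $(z_e(t)-y_e,e)$, so the dummy always wins. The history thus carries exactly the information in $I_1,I_2,\dots$. If a full neuron were incremented, the input would still be legal, but the dummy would lose.

\paragraph{Conditioning on the history.}
Fix $t$ and a value $h$ of $(I_1,\dots,I_{t-1})$ that has positive probability. Given $h$, the neurons remain independent. Let $p_e=\Pr[e\in I_t\mid h]$. We claim that
\begin{equation}\label{eq:posterior}
\Pr[e\text{ is full at step }t\mid h]\ \ge\ 1/r\ \ge\ p_e .
\end{equation}
The second inequality is immediate. For the first, put $z=z_e(t-1)$ and consider the likelihood of the past behavior of $e$ as a function of $y_e$. It is zero for $y_e<z$, and it takes one common value for all $y_e>z$. For $y_e=z$ it is at least that value, because the counter stays put with certainty once it reaches $z$. So $z$ is a most likely value among at most $r$ possibilities.

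\paragraph{Every transcript is unlikely.}
Given $h$, the memory contents at the start of step $t$ depend only on $y$. Define the \emph{transcript} of the step to be the $m$ carried words, followed by the type, address and content of each access, followed by an end marker.

Suppose that two outcomes $(y,I)$ and $(y',I')$ of $(y,I_t)$, both possible given $h$, have the same transcript $\pi$. Run step $t$ on $(y,I')$. By induction on the accesses, the algorithm makes the requests in $\pi$, as it does on $(y',I')$, and the memory gives the responses in $\pi$, as it does on $(y,I)$. The algorithm cannot distinguish this run from the one on $(y',I')$, so it outputs the dummy's key. By correctness, $I'$ contains no neuron that is full under $y$.

Let $Z$ be the union of the sets $I'$ over all possible outcomes with transcript $\pi$. In each such outcome, no neuron outside $Z$ is incremented and no neuron in $Z$ is full. Independence and \eqref{eq:posterior} give
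\[
\Pr[\pi\mid h]\le\prod_{e\in[N-1]\setminus Z}(1-p_e)\prod_{e\in Z}(1-1/r)\le 2^{-\sum_ep_e}.
\]
Hence, given $h$, the transcript has entropy at least $\sum_ep_e=\E[\,|I_t|\mid h\,]$ bits.

\paragraph{Summing over the steps.}
Let $P_t$ be the number of accesses in step $t$. Transcripts have a prefix-free encoding of length at most $C_0w(m+P_t)$, for a constant $C_0\ge1$. The expected length of such an encoding is at least the entropy. Averaging over $h$ and summing over $t\le r^2$ yields
\[
C_0w\Big(mr^2+\sum_t\E[P_t]\Big)\ge\sum_t\E[|I_t|]=(N-1)\E[z_1(r^2)].
\]
The counter $z_1(r^2)$ is distributed as $\min\{y_1,B\}$, where $B$ is an independent binomial variable with $r^2$ trials and success probability $1/r$. Chebyshev's inequality gives $\Pr[B\ge r/2]\ge1-4/r\ge1/2$. On that event, $\min\{y_1,B\}\ge y_1/2$. Thus $\E[z_1(r^2)]\ge(r-1)/8$, and the right side above is at least $Nr/32$.

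Choose $r=\lfloor R/(64C_0)\rfloor$, which is at least $8$ by assumption. Then $C_0wmr^2\le Nr/64$, and so
\[
\sum_t\E[P_t]\ge\frac{Nr}{64C_0w}=\Omega(NR/w).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Complete pivoting asks for the largest entry after every step, but finding it does not require reading every entry. Earlier searches bound most entries well enough to rule them out, and the exceptions are few on average. Max-trees built from these bounds reproduce GECP exactly with polynomially less traffic.

Several questions remain.
\begin{itemize}
\item Can GECP be reproduced with $\widetilde O(n^3/\sqrt M)$ words for every $M$? Our analysis uses monotonicity and the short description of each update, but no other algebraic property of elimination.
\item Is a polynomial saving in traffic possible with only $\widetilde O(n^3)$ operations?
\item Our fetches are scattered single words. Can a similar saving be obtained for block transfers, or in a model where each word holds an arbitrary real number?
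\end{itemize}

\appendix
\section*{Appendix}

\paragraph{Roadmap.} Appendix~\ref{app:sparsity} proves the sparsity lemma. Appendix~\ref{app:tree} analyzes a single tree. Appendix~\ref{app:cost} counts the words moved by the forest.

\section{Sparsity}\label{app:sparsity}

\begin{proof}[Proof of Lemma~\ref{lem:sparsity}]
Fix a neuron $e$. The quantity $\len(H_e(t)-x_e)$ lies in $\{0,\dots,w\}$ and is nonincreasing in $t$. We show that it strictly decreases between $\tau$ and $t$ whenever $e\in\fire(\tau,t)$. Then $e$ belongs to at most $w$ of the sets in the lemma, and summing over $e$ gives the bound.

Let $\sigma=H_e(\tau)-x_e$, $\delta=H_e(\tau)-H_e(t)$ and $\lambda=\len(\delta)$. Since $H_e(t)\ge x_e$, we have $0\le\delta\le\sigma$. If $e\in\fire(\tau,t)$, then $x_e>H_e(\tau)-2^\lambda+1$, that is, $\sigma<2^\lambda-1$. This forces $\lambda\ge1$, and hence
\[
2^{\lambda-1}\le\delta\le\sigma<2^\lambda .
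\]
So $\len(\sigma)=\lambda$. On the other hand, $H_e(t)-x_e=\sigma-\delta<2^{\lambda-1}$ has at most $\lambda-1$ digits.
\end{proof}

\section{Implicit Correlation Tree Data Structure}\label{app:tree}

Theorem~\ref{thm:tree} follows from the three lemmas in this section. We begin with correctness.

\begin{lemma}[Correctness of \textsc{Step}]\label{lem:correct}
At the start of step $t$, the list $\Phi$ contains exactly the neurons in $\fire(\tau,t-1)$. The step outputs $\theta_t$. After Line~\ref{ln:list}, the list contains exactly the neurons in $\fire(\tau,t)$.
\end{lemma}

\begin{proof}
We use induction on $t$. By \eqref{eq:basic}, the first statement holds initially and after a reset in Line~\ref{ln:reset}. Otherwise it follows from the last statement for step $t-1$.

Every unlisted neuron has $x_e\le G_e(\tau,t-1)$. By monotonicity, each leaf is therefore at least the true key of its neuron, throughout the step. In particular, the root is always at least $\theta_t$. Each iteration of the while loop marks a new leaf, so the loop ends. At that point the root is a true key, and so it equals $\theta_t$.

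Line~\ref{ln:list} classifies the marked neurons correctly. It remains to show that an unmarked neuron $e$ is not in $\fire(\tau,t)$. Put $G=G_e(\tau,t-1)$ and $\lambda=\lambda_e(\tau,t-1)$. The leaf of $e$ is at most the root, so $\kappa_{e,t}(G)\le\theta_t$. Also $G\le H_e(t-1)$ by \eqref{eq:basic}, so $G$ satisfies the constraints of all earlier steps. Hence
\[
H_e(t)\ge G\ge H_e(\tau)-2^\lambda+1 .
\]
This gives $\lambda_e(\tau,t)\le\lambda$. Levels never decrease, so $\lambda_e(\tau,t)=\lambda$ and $G_e(\tau,t)=G\ge x_e$.
\end{proof}

Next we bound the accesses to slow memory.

\begin{lemma}[Number of fetches]\label{lem:fetch}
Over $b$ steps, Line~\ref{ln:fetch} runs at most $b+wN+w^2N^2/c$ times.
\end{lemma}

\begin{proof}
Call the unique neuron attaining $\theta_t$ the winner of step $t$. A neuron is fetched at most once per step, so the winners account for at most $b$ fetches.

Suppose that some other neuron $e$ is fetched at step $t$. Again put $G=G_e(\tau,t-1)$ and $\lambda=\lambda_e(\tau,t-1)$. At the time of the fetch, the root equals $\kappa_{e,t}(G)$ and is at least $\theta_t$. The ranges of the key functions are disjoint, so $\kappa_{e,t}(G)>\theta_t$. Thus $0\le H_e(t)<G$. Since $G>0$, we have $G=H_e(\tau)-2^\lambda+1$, and therefore
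\[
H_e(\tau)-H_e(t)\ge2^\lambda .
\]
So $\lambda_e(\tau,t)\ge\lambda+1$. Levels lie between $0$ and $w$. Hence each value taken by $\tau$ accounts for at most $wN$ fetches of this kind.

Let $0=\tau_0<\dots<\tau_k$ be the values taken by $\tau$. By Lemma~\ref{lem:correct} and the reset condition, $|\fire(\tau_{j-1},\tau_j)|>c$ for every $j\in[k]$. Lemma~\ref{lem:sparsity} gives $k\le wN/c$. The total is at most $b+(k+1)wN$, as claimed.
\end{proof}

Finally, we count space and operations.

\begin{lemma}[Resources of \textsc{Step}]
The state occupies $O(c)$ words between steps. A step uses $O(N)$ words of working space, $O(wN)$ replays and $O(wbN)$ other operations.
\end{lemma}

\begin{proof}
At the end of a step, $|\Phi|\le c$. During a step, the tree and the known hidden values occupy $O(N)$ words. For each neuron we need at most three ceilings, namely $H_e(\tau)$, $H_e(t-1)$ and $H_e(t)$, and at most two keys. A ceiling is found by binary search with $O(w)$ trials. A trial is one replay, during which each key is compared with the corresponding output as it is produced. There are at most $N$ path repairs, each taking $O(\log N)=O(w)$ operations.
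\end{proof}

\section{More Details of Our Communication Bounds}\label{app:cost}

\subsection{Small Fast Memory}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
There are at most $2n/s$ panels and $2n^2/s$ segments. Each segment has $N\le2s$ neurons.

At any time, fast memory holds at most the column logs of one panel, one row log, one record and the working space of one tree. This is $O(sb)$ words. Slow memory holds $O(n^2+nb+n^2b/s)=O(n^2)$ words. By Theorem~\ref{thm:tree}, a query takes $O(wbs)$ operations per segment, or $O(wbn^2)$ in total. Reads and updates take $O(bn^2)$ operations.

We write the traffic of a phase as ${\cal T}_1+{\cal T}_2+{\cal T}_3$.

The term ${\cal T}_1$ covers logs, records and calls to \textsc{Read}. A query loads each column log once, for $O(nb)$ words, and moves $O(b)$ further words per segment. A read moves $O(nb)$ words, and appending labels moves $O(n)$. Since $s\le n$, one round costs $O(n^2b/s)$. So ${\cal T}_1=O(n^2b^2/s)$.

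The term ${\cal T}_2$ covers fetches. By Theorem~\ref{thm:tree} with $c=b\le s$, each segment makes at most
\[
b+2ws+4w^2s^2/b=O(w^2s^2/b)
\]
of them. So ${\cal T}_2=O(w^2n^2s/b)$.

The term ${\cal T}_3$ covers the initialization of the records and the sweep that ends the phase. The sweep loads and stores each entry once, and loads logs as a query does. So ${\cal T}_3=O(n^2+n^2b/s)=O(n^2)$, which the bound on ${\cal T}_2$ absorbs.
\end{proof}

\subsection{Large Fast Memory}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
With $s=n$ there are $n$ segments. All logs and records occupy $O(nb)$ words, and we keep them in fast memory. A read then moves $O(n)$ words, as does receiving the labels of an update. In the notation above, ${\cal T}_1=O(nb)$, ${\cal T}_2=O(w^2n^3/b)$ and ${\cal T}_3=O(n^2)$. Since $b\le n$, their sum is $O(w^2n^3/b)$. The computation itself is unchanged, so the other bounds carry over.
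\end{proof}

\end{document}
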